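# Inference for all but a few edge weights in Gaussian graphical models of nearly linear degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence intervals of length of order $1/\sqrt n$ for the entries of a sparse $p\times p$ precision matrix are available when the maximum degree satisfies $d=o(\sqrt n/\log p)$. We determine how many entries are lost when this condition fails. For Gaussian data, bounded spectrum and $d=o(n/\log^2p)$, we construct a de-biased estimator that is asymptotically normal, with the parametric variance, for all but $O(d^2\log^2p/n)$ entries of every column. If $p\ge d^\nu$ for some $\nu>2$, this number is optimal up to a constant. Inference on almost all edges of every node is therefore possible up to degree $n/\log^2p$, and for such $p$ no further. We also obtain false discovery rate control for $d=o(n/\log^3p)$, provided that the average degree diverges and a fixed fraction of the edges is strong. Versions for sub-Gaussian data and for directed acyclic graphs with a known ordering are given. The estimators are not known to be computable in polynomial time, and we relate this to the difficulty of sparse principal component detection.

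## 1 Undirected graphical models

### 1.1 Introduction

Let $X$ be an $n\times p$ matrix with independent $\mathcal N(0,\Sigma_0)$ rows, and write $\hat\Sigma=X^TX/n$ and $\Theta_0=\Sigma_0^{-1}$. The conditional independence graph joins $i\neq j$ when the edge weight $\Theta^0_{ij}$ is non-zero. We write $\mathrm{ne}(j)$ for the neighbours of $j$ and put
$$d_j=|\mathrm{ne}(j)|,\qquad d=\max_jd_j,\qquad s=\sum_jd_j .$$

Inference on edge weights usually starts from an estimator with an expansion
$$\hat T-\Theta_0=-\Theta_0(\hat\Sigma-\Sigma_0)\Theta_0+\mathrm{rem}.\tag{1}$$
The $(i,j)$ entry of the linear term is approximately normal with variance $\sigma_{ij}^2/n$, where $\sigma_{ij}^2=\Theta^0_{ii}\Theta^0_{jj}+(\Theta^0_{ij})^2$. This is the efficient variance in the unrestricted model with $p$ fixed.

Janková and van de Geer (2015, 2017, 2018) obtain (1) by de-biasing the graphical Lasso or the nodewise Lasso of Meinshausen and Bühlmann (2006). They build on work in regression by Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014). In the best of these results each entry of the remainder has order $d\log p/n$, which leads to the condition $d=o(\sqrt n/\log p)$.

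Ren et al. (2015) reach the same condition by pairwise regressions. They also show that an error of order $d\log p/n$ is unavoidable for a prescribed entry when $p\ge d^\nu$, $\nu>2$; see Cai and Guo (2017) for regression. On this basis Janková and van de Geer (2018) regard the condition as essentially necessary, although consistent estimation needs only $d=o(n/\log p)$. The multiple testing theory of Liu (2013) likewise requires degrees below $\sqrt n$.

A lower bound for one entry does not say how much of the graph is affected. This matters for false discovery rates, and for the average coverage over edges by which Janková and van de Geer (2018) assess their methods. We prove the following under a bounded spectrum condition.

* The bias $d_j\log p/n$ need not be paid by each entry. Apart from a uniformly smaller term, it can be made to bound the *Euclidean norm of the whole $j$-th column* of the remainder (Theorem 1).
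* Consequently, if $d=o(n/\log^2p)$, the normal approximation holds for all but $O(d_j^2\log^2p/n)=o(d_j)$ entries of column $j$ (Theorem 2).
* For $p\ge d^\nu$, neither the number of exceptions nor the range of $d$ can be improved in order (Theorem 3).

Thus $\sqrt n/\log p$ is the degree at which the first exceptional entry appears. A positive fraction of the edges of a node has to be lost only from degree $n/\log^2p$ onwards.

The closest earlier result is due to Javanmard and Montanari (2013). They show in regression that most coordinates have small bias at sparsity $o(n/\log^2p)$. However, they need an estimate of the inverse design covariance with error $o(1/\sqrt{\log p})$ in $\ell_\infty$-operator norm, and in a graphical model the available guarantee for this again requires $d=o(\sqrt n/\log p)$. The results beyond square-root sparsity of Javanmard and Montanari (2018) and Bellec and Zhang (2022) use a known covariance or one with a very sparse inverse. Here that inverse is the unknown itself.

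**Notation.** For a matrix $R$, let $R_j$ be its $j$-th column, $\|R\|$ its spectral norm, $\|R\|_F$ its Frobenius norm and $\|R\|_\infty$ its largest absolute entry. For $x\in\mathbb R^n$ let $\|x\|_n=\|x\|_2/\sqrt n$. We assume $p\ge3$ and $d\ge1$, and put
$$\lambda_0=\sqrt{\log p/n},\qquad \rho=d\log^2p/n .$$
Limits are taken as $n,p\to\infty$.

**Condition A1** (Bounded spectrum). The eigenvalues of $\Theta_0$ lie in $[1/L,L]$ for a constant $L>1$.

Let $\mathcal G(d,L)$ be the set of such matrices with maximum degree at most $d$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $L$ and the tuning constants. The data are Gaussian except in Section 1.6.

### 1.2 De-biasing with block constraints

The existing estimators do not have the property we seek. Just beyond their sparsity condition they can fail on every edge.

**Proposition 1.** *Let $d\ge2$, $d\log p/\sqrt n\to\infty$ and $d\lambda_0\to0$. Let $\Sigma_0$ be block diagonal with blocks of size $d+1$, each with unit diagonal and off-diagonal entries $\lambda_0$, so that $\|\Sigma_0-I\|\to0$. Let $\hat\Theta$ be the graphical Lasso (with unpenalized diagonal) or the nodewise Lasso, with penalty a sufficiently large multiple of $\lambda_0$. Then, for every edge $(i,j)$,*
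$$\sqrt n\,\big|(\hat\Theta+\hat\Theta^T-\hat\Theta^T\hat\Sigma\hat\Theta-\Theta_0)_{ij}\big|\to\infty\quad\text{in probability.}$$

To see the remedy, consider a regression $Y=Z\beta+\varepsilon$ with $\hat\Sigma_Z=Z^TZ/n$. Define the Lasso and its residual variance by
$$\hat\beta\in\operatorname{argmin}_b\big\{\|Y-Zb\|_n^2+2\lambda\|b\|_1\big\},\qquad\hat\tau^2=\|Y-Z\hat\beta\|_n^2 .\tag{2}$$
For a matrix $M$, the de-biased estimator $\hat b=\hat\beta+M^TZ^T(Y-Z\hat\beta)/n$ satisfies
$$\hat b-\beta=M^TZ^T\varepsilon/n-(M^T\hat\Sigma_Z-I)(\hat\beta-\beta).\tag{3}$$
The usual constructions make the entries of $M^T\hat\Sigma_Z-I$ small. This still allows many of its rows to point in the same direction, so that all of them align with $\hat\beta-\beta$. We exclude this by controlling submatrices. Put
$$\|R\|_{[k]}=\max_{|I|,|J|\le k}\|R_{I,J}\|$$
and
$$\mathcal M(Z)=\big\{M:\ \|M^T\hat\Sigma_Z-I\|_{[k]}\le\mu\sqrt k\ \text{ for }k=1,\dots,k_*\big\}.\tag{4}$$
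We take $k_*=\lfloor n/\log p\rfloor$ except in Section 1.7. Throughout, $\lambda=A_1\lambda_0$ and $\mu=A_2\lambda_0$, where $A_1,A_2$ are sufficiently large constants depending on $L$.

The set (4) is convex, and it contains the true inverse covariance with high probability (Lemma 1). For $k_*=1$ it is the constraint set of Cai, Liu and Luo (2011) and Javanmard and Montanari (2014). Blockwise orthogonality for prespecified groups of variables was used by Mitra and Zhang (2016) and van de Geer and Stucky (2016). We impose it on all small sets of rows and columns at once.

### 1.3 Nodewise construction

For each node $j$, set $Y=X_j$ and $Z=X_{-j}$, and proceed as follows.

1. Compute $\hat\beta$ and $\hat\tau^2$ from (2).
2. Compute the nodewise Lasso matrix $\tilde\Omega$ from $Z$ alone. Its $i$-th column is $(e_i-\hat\beta^{(i)})/\hat\tau^2_{(i)}$, where $\hat\beta^{(i)}$ and $\hat\tau_{(i)}^2$ come from applying (2) to the regression of $Z_i$ on $Z_{-i}$.
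3. Choose, as a function of $Z$,
$$\hat M\in\operatorname{argmin}_{M\in\mathcal M(Z)}\ \max_i\|Z(M_i-\tilde\Omega_i)\|_n .\tag{5}$$
If $\mathcal M(Z)$ is empty, take $\hat M=\tilde\Omega$.
4. Form $\hat b$ with $M=\hat M$, and let the $j$-th column of $\hat T$ be $(e_j-\hat b)/\hat\tau^2$.

Vectors and matrices are padded with zeros in omitted coordinates. The procedure does not use the degrees.

#### Asymptotic linearity

**Theorem 1** (Regime $d\lesssim n/\log p$). *Assume Condition A1 and $d\le cn/\log p$. With probability at least $1-Cp^{-3}$, the expansion (1) holds with $\mathrm{rem}=U+V$, where*
$$\|U_j\|_2\le C\,\frac{d_j\log p}{n}\quad(j=1,\dots,p),\qquad\|V\|_\infty\le C\,\frac{\sqrt d\,\log p}{n}.\tag{6}$$

Since $\sqrt n\|V\|_\infty\le C\sqrt\rho$, the matrix $V$ is negligible when $\rho\to0$. The matrix $U$ can have only a few large entries in each column.

#### Asymptotic normality

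Let $\hat\sigma_{ij}^2=\hat T_{ii}\hat T_{jj}+\hat T_{ij}^2$ and
$$\Delta_{ij}=\sup_t\Big|\mathbb P\big(\sqrt n(\hat T_{ij}-\Theta^0_{ij})/\hat\sigma_{ij}\le t\big)-\Phi(t)\Big| .$$
The interval $\hat T_{ij}\pm\Phi^{-1}(1-\alpha/2)\hat\sigma_{ij}/\sqrt n$ has coverage within $2\Delta_{ij}$ of $1-\alpha$.

**Theorem 2** (Regime $d\ll n/\log^2p$). *Let $d=o(n/\log^2p)$. The following hold uniformly over $\Theta_0\in\mathcal G(d,L)$.*

*(a) For every $\epsilon>0$, all large $n$ and every node $j$,*
$$\#\{i:\Delta_{ij}>\epsilon\}\le\frac{C}{\epsilon^3}\,\frac{d_j^2\log^2p}{n}.$$

*(b) At every node that is not isolated,*
$$\frac1{d_j}\sum_{i\in\mathrm{ne}(j)}\Delta_{ij}\le C(\rho^{1/3}+p^{-3})\to0 .$$

The count in (a) includes edges and non-edges. Summed over $j$, it is at most $C\epsilon^{-3}\rho s=o(s)$. If $d=o(\sqrt n/\log p)$, the bound is eventually below one, and we recover asymptotic normality of every entry. No irrepresentability or minimal signal condition is used.

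### 1.4 Lower bounds

Fix $A>0$ and $\epsilon\in(0,1)$. We say that an estimator $\tilde T$ *loses* the entry $(i,j)$ at $\Theta$ if
$$\mathbb P_\Theta\big(|\tilde T_{ij}-\Theta_{ij}|\le A/\sqrt n\big)\le\epsilon .$$

**Theorem 3** (Regime $p\gg d^2$). *Fix $A$, $\epsilon$, $L>1$ and $\nu>2$. There are $c,C>0$, depending only on these, such that the following hold for all large $n,p$ and every estimator $\tilde T$.*

*(a) If $p\ge d^\nu$ and $d\le n/\log p$, there is $\Theta\in\mathcal G(d,L)$ at which $\tilde T$ loses $(i,1)$ for at least*
$$\big\lfloor c\min\{d,\ d^2\log^2p/n\}\big\rfloor$$
*neighbours $i$ of node $1$.*

*(b) If $p\ge d^4$ and $C\sqrt n\le d\le n^{3/4}/\sqrt{\log p}$, there is a non-diagonal $\Theta\in\mathcal G(d,L)$ at which $\tilde T$ loses a fraction at least $c\,d\log p/n$ of all non-zero off-diagonal entries.*

To compare with Theorem 2, take $A=2L$ and $\epsilon=1/2$. We have $\sigma_{ij}\le\sqrt2L$, and $\hat\sigma_{ij}$ is uniformly consistent. Hence, for large $n$, the estimator $\hat T$ loses no entry with $\Delta_{ij}\le1/10$, and part (a) matches Theorem 2(a) up to a constant.

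In particular, suppose that $d\to\infty$, $d\le n/\log p$ and $p\ge d^\nu$. Then *an estimator that loses only $o(d)$ entries in every column, uniformly over $\mathcal G(d,L)$, exists if and only if $d=o(n/\log^2p)$.* Part (b) shows that, in its range, our bound on the overall fraction of lost edges is sharp up to one factor $\log p$.

### 1.5 Multiple testing

For the $p_*=p(p-1)/2$ pairs $i<j$, let
$$z_{ij}=\sqrt n\,\hat T_{ij}\big/(\hat T_{ii}\hat T_{jj})^{1/2},\qquad G(t)=2(1-\Phi(t)).$$
Apply the procedure of Benjamini and Hochberg (1995) at a fixed level $\alpha\in(0,1)$. That is, let $\hat r$ be the largest $r$ such that at least $r$ pairs have $G(|z_{ij}|)\le\alpha r/p_*$, and select the pairs with $G(|z_{ij}|)\le\alpha\hat r/p_*$.

**Theorem 4** (Regime $d\ll n/\log^3p$). *Assume Condition A1, $d=o(n/\log^3p)$ and $s/p\to\infty$. Suppose that at least a fixed fraction $\kappa>0$ of the edges satisfy $|\Theta_{ij}^0|\ge C_1\lambda_0$, where $C_1$ is a sufficiently large constant. Then the false discovery proportion is at most $\alpha+o_P(1)$, and the false discovery rate is at most $\alpha+o(1)$.*

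The remaining edges may be arbitrarily weak, so the theorem does not rest on recovery of the graph.

### 1.6 A global construction for sub-Gaussian data

The nodewise construction uses the independence of $Z$ and $\varepsilon$. A bound on the total number of exceptions holds without it.

**Condition A2** (Sub-Gaussianity). The rows $X^1,\dots,X^n$ are i.i.d., centred, with covariance $\Sigma_0$, and $\mathbb E\exp\{(u^TX^1)^2/K^2\}\le2$ for all unit vectors $u$.

In this section all constants may also depend on $K$. Let $D\ge d$ be a known bound, and write $d_j(M)$ for the number of non-zero off-diagonal entries of $M_j$. Let $\check\Theta$ minimize $\sum_jd_j(M)^2$ over $M\in\mathcal M(X)$ with $\max_jd_j(M)\le D$. If there is no such matrix, set $\check\Theta=I$. Put
$$\check T=\check\Theta+\check\Theta^T-\check\Theta^T\hat\Sigma\check\Theta .$$

**Theorem 5** (Regime $d\lesssim n/\log p$). *Assume Conditions A1 and A2 and $d\le D\le cn/\log p$. With probability at least $1-Cp^{-3}$, the estimator $\check T$ satisfies (1) with $\mathrm{rem}=U+V$, where*
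$$\|U\|_F^2\le C\sum_j\Big(\frac{d_j\log p}n\Big)^2,\qquad\|V\|_\infty\le C\frac{\sqrt D\log p}{n}.$$
*In particular, if $D=o(n/\log^2p)$ and $\epsilon>0$, then with probability tending to one at most $C\epsilon^{-2}\rho s=o(s)$ entries of the remainder exceed $\epsilon/\sqrt n$ in absolute value.*

### 1.7 Computational view

Problem (5) is a semidefinite program with $p^{O(k_*)}$ constraints, and a smaller $k_*$ often suffices. We prove Theorem 1 for every $1\le k_*\le n/\log p$, with the second bound in (6) replaced by
$$\|V\|_\infty\le C\frac{d}{\sqrt{d\wedge k_*}}\,\frac{\log p}{n}.\tag{7}$$
Theorem 2(a) and the convergence in Theorem 2(b) therefore remain valid whenever $d^2\log^2p/n=o(k_*)$. For instance, if $p$ is polynomial in $n$ and $d$ exceeds $\sqrt n$ by a power of $\log p$, a program of quasi-polynomial size is enough.

Any estimator satisfying (6) also solves a detection problem that is believed to be hard.

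**Proposition 2.** *Suppose that $\tilde T$ satisfies (1) and (6) with probability tending to one, uniformly over $\mathcal G(k,2)$. Let $0<\theta\le1$ and $n\theta^2/(k^{3/2}\log p)\to\infty$. Then a test computable in polynomial time from $(\tilde T,\hat\Sigma)$ distinguishes $\Sigma_0=I$ from $\Sigma_0=I+\theta vv^T$ with vanishing errors, uniformly over $k$-sparse unit vectors $v$.*

This covers $k=\lfloor\sqrt n\rfloor$, $\theta=n^{-1/10}$ and $p=n^3$. There $\theta$ is polynomially smaller than $k/\sqrt n$, the conjectured threshold for polynomial-time detection (Berthet and Rigollet, 2013; Brennan and Bresler, 2019).

### 1.8 Discussion

The exceptional entries depend on $\Theta_0$ and are not identified by the procedure. Theorem 2 thus gives no uniform guarantee for a single prescribed entry, in agreement with Ren et al. (2015). It does give nominal average coverage over any prescribed set of entries of column $j$ whose size is large compared with $d_j^2\log^2p/n$. In the example of Proposition 1 with $p$ polynomial in $n$, the usual estimators lose every edge, whereas $\hat T$ has $o(\log p)$ exceptions per node.

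## 2 Directed acyclic graphs

Consider the structural equations
$$X_j=\sum_{i\in\mathrm{pa}(j)}\beta^0_{i,j}X_i+\varepsilon_j$$
with independent Gaussian errors, whose variances may differ. We assume that a causal ordering is known. Janková and van de Geer (2018) first estimate an ordering, under equal error variances, and then construct intervals when $|\mathrm{pa}(j)|=o(\sqrt n/\log p)$. Our result concerns this second step.

Fix $j$ and write $d_j=|\mathrm{pa}(j)|\vee1$. Let $Y=X_j$, and let $Z$ consist of the predecessors of $j$. Define $\hat b$ by (2) and (5), now with $\tilde\Omega=0$. Let $\Delta_i$ be the Kolmogorov distance between $\mathcal N(0,1)$ and the law of
$$\sqrt n(\hat b_i-\beta^0_{i,j})\big/\big(\hat\tau\|Z\hat M_i\|_n\big),$$
which we set to zero if the denominator vanishes.

**Theorem 6** (Regime $d_j\ll n/\log^2p$). *Assume Condition A1, a known ordering and $d_j=o(n/\log^2p)$. Then $\max_i\hat\tau\|Z\hat M_i\|_n\le C$ with probability tending to one. For every $\epsilon>0$ and all large $n$,*
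$$\#\{i:\Delta_i>\epsilon\}\le C\epsilon^{-3}d_j^2\log^2p/n .$$

Nothing is assumed about the other parent sets, or about sparsity of the inverse covariance of $Z$. Theorem 6 therefore applies to any sparse Gaussian linear regression whose joint covariance is unknown and satisfies Condition A1. The count is again optimal in order when $p\ge d_j^\nu$ and $j$ is last in the ordering (Section 4.2).

## 3 Conclusion

Under a bounded spectrum and for $d=o(n/\log^2p)$, exceeding square-root sparsity costs at most of order $d^2\log^2p/n$ edge weights per node. For $p\ge d^\nu$, $\nu>2$, it costs that many. The other entries admit the same intervals as in the low-dimensional theory.

Two questions remain open. The smallest fraction of lost edges over the whole graph is determined here only up to a factor $\log p$, and only in the range of Theorem 3(b). It would also be useful to know for which natural classes of graphs a member of (4) can be found efficiently.

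## 4 Proofs

### 4.1 Proofs for undirected graphical models

Gaussian data satisfying Condition A1 satisfy Condition A2 with $K=2\sqrt L$. Both conditions pass to subsets of the variables. Under Condition A1, all conditional variances of one Gaussian variable given others lie in $[1/L,L]$.

**Lemma 1.** *Assume Conditions A1 and A2. Let $Z$ consist of a fixed set of columns of $X$, with covariance $\Sigma=\Omega^{-1}$. With probability at least $1-8p^{-5}$, for all $1\le k\le n/\log p$,*
$$\|\Omega\hat\Sigma_Z-I\|_{[k]}\vee\|\hat\Sigma_Z-\Sigma\|_{[k]}\le C_0\sqrt k\,\lambda_0,$$
*where $C_0=C_0(L,K)$. On this event $\Omega\in\mathcal M(Z)$, provided $A_2\ge C_0$.*

*Proof.* For fixed unit vectors $u,v$, the variable $u^T\Omega(\hat\Sigma_Z-\Sigma)v$ is an average of independent centred variables with bounded sub-exponential norm. By Bernstein's inequality its absolute value exceeds $C(\sqrt{t/n}+t/n)$ with probability at most $2e^{-t}$.

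Take a $1/4$-net of the unit sphere of each coordinate subspace of dimension $k$, using at most $(9p)^k$ points in total. The norm $\|\cdot\|_{[k]}$ is at most twice the maximum of the bilinear form over pairs of these points. Choose
$$t=2k\log(9p)+5k\log p\le11k\log p\le11n .$$
The failure probability is at most $2p^{-5k}$, and we sum over $k$. The same argument applies with $I$ in place of $\Omega$. ∎

**Lemma 2.** *Suppose $\|R\|_{[k]}\le\mu\sqrt k$ and $\|h\|_2+\|h\|_1/\sqrt k\le\eta$. Then $Rh=u+v$ with $\|u\|_2\le\mu\sqrt k\,\eta$ and $\|v\|_\infty\le\mu\eta$.*

*Proof.* We use the decomposition of Candès, Romberg and Tao (2006). Order the coordinates of $h$ by decreasing absolute value, and write $h=\sum_lh^{(l)}$, where $h^{(l)}$ retains the $l$-th group of $k$ coordinates. Then $\|h^{(l+1)}\|_2\le\|h^{(l)}\|_1/\sqrt k$, so
$$\sum_l\|h^{(l)}\|_2\le\|h\|_2+\|h\|_1/\sqrt k .\tag{8}$$
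Hence $\|(Rh)_I\|_2\le\mu\sqrt k\,\eta$ whenever $|I|\le k$. Let $u$ retain the $k$ entries of $Rh$ that are largest in absolute value. Every other entry is at most $\|u\|_2/\sqrt k$ in absolute value. ∎

The next lemma is standard (Bickel, Ritov and Tsybakov, 2009). We include the short proof.

**Lemma 3.** *Assume Gaussian data and Condition A1. Let $Y=Z\beta+\varepsilon$ be the population regression of one column of $X$ on a fixed set of other columns, with error variance $\tau^2$. Suppose that $\beta$ is $k$-sparse, $1\le k\le cn/\log p$. With probability at least $1-Cp^{-5}$, the error $h=\hat\beta-\beta$ satisfies*
$$\|h\|_1\le Ck\lambda_0,\qquad\|h\|_2+\|Zh\|_n\le C\sqrt k\lambda_0,$$
$$\big|\hat\tau^2-\|\varepsilon\|_n^2\big|\le Ck\lambda_0^2,\qquad\big|\|\varepsilon\|_n^2-\tau^2\big|\le C\lambda_0 .$$

*Proof.* By Bernstein's inequality, the last bound and $\|Z^T\varepsilon\|_\infty/n\le\lambda/2$ hold with the stated probability. We also work on the event of Lemma 1.

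Let $S$ be the support of $\beta$. Comparing the objective in (2) at $\hat\beta$ and $\beta$ gives
$$\|Zh\|_n^2+\lambda\|h_{S^c}\|_1\le3\lambda\|h_S\|_1\le3\lambda\sqrt k\|h\|_2 .$$
Thus $\|h\|_1\le4\sqrt k\|h\|_2$. By (8), for small $c$,
$$|h^T(\hat\Sigma_Z-\Sigma)h|\le25C_0\sqrt k\lambda_0\|h\|_2^2\le\|h\|_2^2/(2L).$$
So $\|Zh\|_n^2\ge\|h\|_2^2/(2L)$, and the bounds on $h$ follow. Finally,
$$\big|\hat\tau^2-\|\varepsilon\|_n^2\big|\le\|Zh\|_n^2+\lambda\|h\|_1\le Ck\lambda_0^2 .\qquad∎$$

**Proof of Theorem 1 and of (7).** Fix $j$, write $Y=X_j=Z\beta+\varepsilon$ with $Z=X_{-j}$, and put $\bar d_j=d_j\vee1$. The error $\varepsilon$ is independent of $Z$, and
$$\tau^2=1/\Theta^0_{jj},\qquad\Theta^0_j=(e_j-\beta)/\tau^2,\qquad X\Theta_j^0=\varepsilon/\tau^2 .$$
The inverse covariance $\Omega$ of $Z$, padded with zeros, satisfies
$$\Theta_0=\Omega+\tau^2\,\Theta^0_j(\Theta_j^0)^T.\tag{9}$$
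Each column of $\Omega$ therefore has at most $2d$ non-zero off-diagonal entries.

We work on the events of Lemmas 1 and 3 for all $p^2$ regressions used by the procedure. Together with the events introduced below, they have probability at least $1-Cp^{-3}$.

*Step 1: the noise term.* The vector $Z\Omega_i$ is the error in the regression of $Z_i$ on $Z_{-i}$, divided by its variance. The vector $Z\tilde\Omega_i$ is the corresponding Lasso residual, divided by $\hat\tau_{(i)}^2$. Lemma 3 with $k=2d$ gives
$$\max_i\|Z(\tilde\Omega_i-\Omega_i)\|_n\le C\sqrt d\,\lambda_0 .$$
Since $\Omega$ is feasible in (5), the triangle inequality gives the same bound, with $2C$, for $\max_i\|Z(\hat M_i-\Omega_i)\|_n$.

The matrix $\hat M$ depends only on $Z$. Given $Z$, the variable $(\hat M_i-\Omega_i)^TZ^T\varepsilon/n$ is therefore centred normal with variance $\tau^2\|Z(\hat M_i-\Omega_i)\|_n^2/n$. A union bound over $i$ and $j$ yields
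$$\|(\hat M-\Omega)^TZ^T\varepsilon/n\|_\infty\le C\sqrt d\,\lambda_0^2 .$$
Put $w=\Omega Z^T\varepsilon/n$. By Bernstein's inequality we may also assume $\|w\|_\infty\le C\lambda_0$ for every $j$.

*Step 2: the bias term.* Apply Lemma 2 with $R=\hat M^T\hat\Sigma_Z-I$, $h=\hat\beta-\beta$ and $k=\bar d_j\wedge k_*$. By Lemma 3 we may take $\eta=C\bar d_j\lambda_0/\sqrt k$. Let
$$\bar v=d\lambda_0^2/\sqrt{d\wedge k_*}\ \ge\ \sqrt d\,\lambda_0^2 .$$
The function $x\mapsto x/\sqrt{x\wedge k_*}$ is increasing, so (3) and Step 1 give
$$\hat b-\beta=w+u+v,\qquad\|u\|_2\le C\bar d_j\lambda_0^2,\qquad\|v\|_\infty\le C\bar v .$$

*Step 3: rescaling.* Put $\delta=\|\varepsilon\|_n^2/\tau^2-1$. By Lemma 3 we have $|\delta|\le C\lambda_0$, $\hat\tau^2\ge\tau^2/2$ and
$$\tau^2/\hat\tau^2=1-\delta+\zeta,\qquad|\zeta|\le C\bar d_j\lambda_0^2 .$$
Therefore
$$\hat T_j-\Theta_j^0=-\Big(\delta\Theta^0_j+\frac w{\tau^2}\Big)+\Big(\zeta\Theta_j^0-\frac u{\hat\tau^2}\Big)+\Big(\frac{(\delta-\zeta)w}{\tau^2}-\frac v{\hat\tau^2}\Big).\tag{10}$$
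By (9),
$$\Theta_0\hat\Sigma\Theta_j^0=\Theta_0X^T\varepsilon/(n\tau^2)=w/\tau^2+(1+\delta)\Theta_j^0 .$$
The first term of (10) is thus the $j$-th column of $-\Theta_0(\hat\Sigma-\Sigma_0)\Theta_0$.

The second term has Euclidean norm at most $C\bar d_j\lambda_0^2$, because $\|\Theta_j^0\|_2\le L$. The entries of the third are bounded by $C(\lambda_0^2+d\lambda_0^3+\bar v)\le C\bar v$, because $\sqrt d\lambda_0\le1$. If $d_j\ge1$, we call these two terms $U_j$ and $V_j$. If $d_j=0$, we put $U_j=0$ and let $V_j$ be their sum. This proves (7), and (6) is the case $k_*\ge d$. ∎

**Proof of Theorem 2.** Let $\mathcal E$ be the event of the preceding proof. On $\mathcal E$, the entries of the linear term are at most $C\lambda_0$ in absolute value, so
$$\|\hat T-\Theta_0\|_\infty\le C(\lambda_0+d\lambda_0^2).\tag{11}$$
Since $\sigma_{ij}\ge1/L$, it follows that $|\hat\sigma_{ij}/\sigma_{ij}-1|\le C\sqrt\rho$.

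Put $a_{ij}=n\,\mathbb E(U_{ij}^21_{\mathcal E})$. By (6),
$$\sum_ia_{ij}\le Cd_j^2\log^2p/n .\tag{12}$$
Let $\xi$ be the $(i,j)$ entry of the linear term, multiplied by $\sqrt n/\sigma_{ij}$. It is a standardized sum of i.i.d. variables with bounded third moment. By the Berry–Esseen theorem its distribution function is within $C/\sqrt n$ of $\Phi$.

For $x>0$, Markov's inequality shows that, outside an event of probability $Cp^{-3}+Ca_{ij}/x^2$,
$$\big|\sqrt n(\hat T_{ij}-\Theta_{ij}^0)/\sigma_{ij}-\xi\big|\le x+C\sqrt\rho .$$
Moreover, $\Phi$ is Lipschitz, and $\sup_t|\Phi(t(1+y))-\Phi(t)|\le|y|$ for $|y|\le1/2$. Optimizing over $x$ gives
$$\Delta_{ij}\le C\big(\sqrt\rho+p^{-3}+a_{ij}^{1/3}\big).\tag{13}$$
For large $n$, $\Delta_{ij}>\epsilon$ forces $a_{ij}\ge(\epsilon/2C)^3$, so (a) follows from (12). Part (b) follows from (12), (13) and Jensen's inequality.

For a smaller $k_*$, the same proof applies with $\sqrt\rho$ in (13) replaced by $\sqrt n\,\bar v$. ∎

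**Proof of Theorem 3.** We use Le Cam's mixture method. The prior in (a) extends the idea of Ren et al. (2015) from one entry to many.

Split the variables into $y\in\mathbb R^r$ and $z\in\mathbb R^N$, where $N=p-r$. For $B\in\mathbb R^{N\times r}$, let $y\sim\mathcal N(0,I)$ and $z\mid y\sim\mathcal N(By,I)$. The precision matrix is
$$\Theta(B)=\begin{pmatrix}I+B^TB&-B^T\\-B&I\end{pmatrix}.$$
For $\|B\|<1$, its eigenvalues lie between $(1-\|B\|)^2$ and $(1+\|B\|)^2$. Condition A1 therefore holds when $\|B\|$ is below a constant depending on $L$.

Let $\mathbf Y$ be the $n\times r$ matrix of observations of $y$. Its law does not depend on $B$. For a prior on $B$, the $\chi^2$-divergence of the mixture from the model $B=0$, conditionally on $\mathbf Y$, equals
$$\mathbb E_{B,B'}\exp\{\operatorname{tr}(B\mathbf Y^T\mathbf YB'^T)\}-1,\tag{14}$$
where $B,B'$ are independent draws from the prior.

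*Step 1: reduction.* Put $Q=\lceil4/\epsilon\rceil$. Suppose that we have a set $\mathcal I$ of entries, a number $\delta>4A/\sqrt n$ and priors $\Pi_1,\dots,\Pi_Q$ with two properties.

(i) With $\Pi_l$-probability tending to one, $\Theta(B)\in\mathcal G(d,L)$ and $|\Theta(B)_{ij}-l\delta|\le\delta/4$ for all $(i,j)\in\mathcal I$.

(ii) For each prior, (14) tends to zero in probability.

By (ii), each mixture is within $o(1)$ of the model $B=0$ in total variation. The events $\{|\tilde T_{ij}-l\delta|<\delta/2\}$, $l=1,\dots,Q$, are disjoint. Hence for some $l$ their probability under $B=0$, averaged over $\mathcal I$, is at most $\epsilon/4$. Under the $l$-th mixture this average is at most $\epsilon/4+o(1)$.

It follows that any set of matrices as in (i) whose $\Pi_l$-probability tends to one contains, for large $n$, a matrix $B$ with
$$\frac1{|\mathcal I|}\sum_{(i,j)\in\mathcal I}\mathbb P_{\Theta(B)}\big(|\tilde T_{ij}-\Theta(B)_{ij}|\le A/\sqrt n\big)\le\epsilon/2 .$$
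By Markov's inequality, at least half of the entries in $\mathcal I$ are lost at $\Theta(B)$. All of them are non-zero.

*Step 2: proof of (a).* Let $m=2\lfloor c\min\{d,d^2\log^2p/n\}\rfloor$ with $c\le1/8$. We may assume $m\ge2$. Then $d\ge8$, $m\le d/4$, and $k=\lfloor d/2\rfloor$ is at least $d/3$. Take $r=m+1$, so that $N\ge p/2$.

Let $a^2=c_1\log p/n$ with a small constant $c_1\le(1-2/\nu)/8$. Under $\Pi_l$, draw a uniform $k$-subset $S$ of $\{1,\dots,N\}$ and put
$$B=a\,1_Sv^T,\qquad v=\Big(1,\frac{l}{Q\sqrt m},\dots,\frac l{Q\sqrt m}\Big)^T\in\mathbb R^{m+1}.$$
All degrees are at most $m+k\le d$, and $\|B\|^2\le2ka^2\le c_1$. For $i=2,\dots,m+1$ we have $\Theta(B)_{i1}=l\delta$, where
$$\delta=\frac{ka^2}{Q\sqrt m}\ge\frac{c_1}{3Q\sqrt{2c}\,\sqrt n}.$$
This exceeds $4A/\sqrt n$ for small $c$, so (i) holds for these $m$ entries.

With probability tending to one, $\|\mathbf Yv\|_2^2\le4n$. The moment generating function of a hypergeometric variable is bounded by that of the corresponding binomial variable (Hoeffding, 1963, Theorem 4). On this event, one plus (14) is therefore at most
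$$\mathbb E\,p^{4c_1|S\cap S'|}\le\exp(k^2p^{4c_1}/N)\le\exp\big(p^{2/\nu+4c_1-1}\big)\to1 .$$
This gives (ii), and Step 1 yields $m/2$ lost entries.

*Step 3: proof of (b).* Let
$$r=m=\lfloor c_2d^2\log p/n\rfloor,\qquad t=\lfloor\sqrt{m\log p}/10\rfloor,\qquad\pi=\frac{dm}{4tN}.$$
Here $c_2\le1/2$ is a small constant, and the constant $C$ of the theorem is chosen so that $c_2C^2\ge2$. For large $n$, the assumptions give
$$\log p\le m\le c_2\sqrt n\le d/2,\qquad2\le t\le m,\qquad t\ge\sqrt{m\log p}/20,\qquad N\ge p/2 .$$
In particular $N\pi^2\le50d^3/p\le50p^{-1/4}$.

Let $H\in\{0,1\}^{N\times m}$ have independent rows. A row is zero with probability $1-\pi$. Otherwise it is the indicator of a uniform $t$-subset of $\{1,\dots,m\}$. Under $\Pi_l$ put $B=\sqrt{l/(Qn)}\,H$.

Each column sum of $H$ is binomial with mean $d/4$. Each off-diagonal entry of $H^TH$ is binomial with mean
$$g=\frac{d(t-1)}{4(m-1)}\ge\frac{dt}{8m}\ge\frac{\sqrt n}{160\sqrt{c_2}} .$$
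Since $m\le\sqrt n$, Chernoff's bound shows that with probability tending to one all column sums are at most $d/2$, and all these entries are within $g/(4Q)$ of $g$.

On this event all degrees are at most $d$. The squared spectral norm of $H$ is at most its largest row sum times its largest column sum, so
$$\|B\|^2\le\frac{dt}{2n}\le\sqrt{c_2}\,\frac{d^2\log p}{n^{3/2}}\le\sqrt{c_2}.$$
For small $c_2$, property (i) thus holds with $\delta=g/(Qn)$ and $\mathcal I=\{(i,j):i\ne j,\ i,j\le m\}$.

We turn to (ii). Since $m\to\infty$ and $m/n\to0$, the standard bound on the singular values of a Gaussian matrix gives $\|\mathbf Y^T\mathbf Y/n-I\|\le3\sqrt{m/n}$ with probability tending to one. For indicators $h,h'$ of $t$-subsets we then have
$$h^T\mathbf Y^T\mathbf Yh'/n\le h^Th'+3t\sqrt{m/n}\le h^Th'+\sqrt{\log p}.$$
For independent uniform subsets, Hoeffding's comparison gives
$$\mathbb Ee^{h^Th'}\le\exp\{(e-1)t^2/m\}\le p^{0.02}.$$
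The expectation in (14) factorizes over the rows of $H$. For large $p$ it is therefore at most
$$(1+\pi^2p^{0.1})^N\le\exp(50p^{-0.15})\to1 .$$

Step 1 yields at least $m(m-1)/2$ lost entries. The matrix has at most $m^2+md\le2md$ non-zero off-diagonal entries. The lost fraction is at least $(m-1)/(4d)\ge c\,d\log p/n$. ∎

**Proof of Theorem 4.** *Step 1: exactly normal statistics.* For a non-edge $i<j$, put
$$\xi_{ij}=\frac{(X\Theta_i^0)^T(X\Theta_j^0)}{\sqrt{\Theta_{ii}^0}\,\|X\Theta_j^0\|_2}.$$
The rows of $X\Theta_0$ are $\mathcal N(0,\Theta_0)$. Hence $X\Theta_j^0$ is independent of the columns $X\Theta_i^0$ indexed by the non-neighbours of $j$.

For fixed $j$, the $\xi_{ij}$ are thus jointly normal with unit variances and correlations $r_{ii'}=\Theta^0_{ii'}/(\Theta^0_{ii}\Theta^0_{i'i'})^{1/2}$. These satisfy $\sum_{i'}r_{ii'}^2\le L^4$. For a bounded even function $f$, the Hermite expansion has no linear term, so
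$$\operatorname{cov}(f(\xi_{ij}),f(\xi_{i'j}))\le r_{ii'}^2\operatorname{var}f(\xi_{ij}).$$

Let $F(u)$ count the non-edges $i<j$ with $G(|\xi_{ij}|)\le u$. Then $\mathbb EF(u)\le p_*u$. The contribution of each column has variance at most $L^4pu$, so $\operatorname{var}F(u)\le L^4p^3u$.

Put $u_0=\alpha\kappa s/(4p_*)$, and note that $pu_0\to\infty$. For fixed $\epsilon\in(0,1)$, apply Chebyshev's inequality at the points $u_0(1+\epsilon)^l$, $l\ge0$, and use the monotonicity of $F$ between them. With probability at least $1-C/(\epsilon^3pu_0)$,
$$F(u)\le(1+\epsilon)^2p_*u\qquad\text{for all }u\ge u_0.\tag{15}$$

*Step 2: comparison with $z_{ij}$.* Work on $\mathcal E$ and on the event $\max|\xi_{ij}|\le4\sqrt{\log p}$. Both have probability tending to one. By (1), (6) and (11), every non-edge satisfies
$$|z_{ij}+\xi_{ij}|\le C\big\{\sqrt{\log p}\,(\lambda_0+d\lambda_0^2)+\sqrt\rho+\sqrt n|U_{ij}|\big\}\le C\big(\sqrt\rho+\sqrt n|U_{ij}|\big).$$
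Since $\rho\log p\to0$, we can choose $\eta_n$ with $\sqrt\rho/\eta_n\to0$ and $\eta_n\sqrt{\log p}\to0$. By (6), $n\|U\|_F^2\le C\rho s$. Hence $|z_{ij}+\xi_{ij}|\le\eta_n$ for all but $o(s)$ non-edges.

In the same way, $|U_{ij}|\le\lambda_0$ for all but $o(s)$ pairs. There are at least $\kappa s/2$ strong edges. If $C_1$ is large, all but $o(s)$ of them have $|z_{ij}|\ge4\sqrt{\log p}$ and are selected. So $\hat r\ge\kappa s/4$ for large $n$.

*Step 3: conclusion.* Put $\hat u=\alpha\hat r/p_*\in[u_0,\alpha]$ and $\hat t=G^{-1}(\hat u)$. Then $G^{-1}(\alpha)\le\hat t\le4\sqrt{\log p}$. The normal hazard rate at $t\ge0$ is at most $t+1$, so
$$G(\hat t-\eta_n)\le e^{\eta_n(\hat t+1)}\hat u=(1+o(1))\hat u .$$
By (15), the number of false discoveries is at most
$$F\big(G(\hat t-\eta_n)\big)+o(s)\le\big\{(1+\epsilon)^2\alpha+o(1)\big\}\hat r .$$
Since $\epsilon$ is arbitrary, the first claim follows. The second follows because the proportion is bounded by one. ∎

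**Proof of Theorem 5.** Work on the event of Lemma 1 with $Z=X$. Then $\Theta_0$ is feasible, so $\sum_jd_j(\check\Theta)^2\le\sum_jd_j^2$.

Put $E=\check\Theta-\Theta_0$ and $k_j=d_j+d_j(\check\Theta)+1\le2D+1$. The column $E_j$ is $k_j$-sparse. The constraint (4) with $k=1$ gives $\|\hat\Sigma E_j\|_\infty\le2\mu$. By Lemma 1, for small $c$,
$$\|E_j\|_2^2/(2L)\le E_j^T\hat\Sigma E_j\le2\mu\sqrt{k_j}\|E_j\|_2 .$$
Hence $\|E_j\|_2\le4L\mu\sqrt{k_j}$.

Expanding $\check T$ gives
$$\mathrm{rem}=-\{(\Theta_0\hat\Sigma-I)E\}^T-(\check\Theta^T\hat\Sigma-I)E .$$
Apply Lemma 2 to the $j$-th column of each of the two products, with $k=k_j$ and $\eta=2\|E_j\|_2$. Each column splits into a part with Euclidean norm at most $Ck_j\lambda_0^2$ and a part with entries at most $C\sqrt D\lambda_0^2$ in absolute value.

Let $U$ collect the first parts for those $j$ with $k_j\ge2$, and let $V$ collect everything else. The bounds follow from
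$$\sum_{j:k_j\ge2}k_j^2\le4\sum_j\{d_j+d_j(\check\Theta)\}^2\le16\sum_jd_j^2 .$$
The last claim follows from $\sqrt n\|V\|_\infty\to0$ and $\sum_jd_j^2\le ds$. ∎

**Proof of Proposition 1.** With probability tending to one, $\max_{i\ne j}|\hat\Sigma_{ij}|\le C\lambda_0$. For a large enough penalty, the Karush–Kuhn–Tucker conditions then show that both estimators equal $\operatorname{diag}(1/\hat\Sigma_{jj})$. On an edge, the de-biased estimate is therefore
$$-\hat\Sigma_{ij}/(\hat\Sigma_{ii}\hat\Sigma_{jj})=-\lambda_0+O_P(n^{-1/2}).$$
On the other hand,
$$\Theta^0_{ij}=-\frac{\lambda_0}{(1-\lambda_0)(1+d\lambda_0)}=-\lambda_0+(1+o(1))(d-1)\lambda_0^2 ,$$
and $\sqrt n(d-1)\lambda_0^2\to\infty$. ∎

**Proof of Proposition 2.** Let $\psi$ be the largest Euclidean norm of $k$ entries from one column of $\tilde T+\hat\Sigma-2I$. It is found by sorting. With $C$ as in (6), reject when $\psi>2Ck\lambda_0^2$. If $\Sigma_0=I$, the matrix equals $U+V$, so the test accepts with probability tending to one.

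Under the alternative, $\Theta_0=I-\theta vv^T/(1+\theta)\in\mathcal G(k,2)$. With $W=\hat\Sigma-\Sigma_0$,
$$\tilde T+\hat\Sigma-2I=\frac{\theta^2}{1+\theta}vv^T+(W-\Theta_0W\Theta_0)+U+V .$$
Choose $j$ with $|v_j|\ge k^{-1/2}$, and take the inner product of the $j$-th column with $v$. Since $\|\Theta_0-I\|\le\theta$, we obtain
$$\psi\ge\frac{\theta^2}{2\sqrt k}-O_P\Big(\frac\theta{\sqrt n}\Big)-2Ck\lambda_0^2 .$$
By the assumption on $\theta$, the other two terms are of smaller order than the first. ∎

### 4.2 Proofs for directed acyclic graphs

**Proof of Theorem 6.** The error $\varepsilon_j$ is independent of $Z$. With probability at least $1-Cp^{-3}$, the events of Lemmas 1 and 3 hold, and so does
$$\max_i\big(\|Z\Omega_i\|_n\vee\|Z_i\|_n\big)\le C .$$
Since $\Omega$ is feasible, $\max_i\|Z\hat M_i\|_n\le C$. The constraint with $k=1$ gives
$$1-\mu\le\hat M_i^T\hat\Sigma_Ze_i\le\|Z\hat M_i\|_n\|Z_i\|_n,$$
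so $\min_i\|Z\hat M_i\|_n\ge c$.

By (3) and Lemmas 2 and 3,
$$\hat b-\beta=\hat M^TZ^T\varepsilon_j/n+u+v,\qquad\|u\|_2\le Cd_j\lambda_0^2,\qquad\|v\|_\infty\le C\sqrt{d_j}\lambda_0^2,$$
and $|\hat\tau/\tau-1|\le C(\lambda_0+d_j\lambda_0^2)$. Given $Z$, the $i$-th entry of the first term is exactly $\mathcal N(0,\tau^2\|Z\hat M_i\|_n^2/n)$. The derivation of (12) and (13) now applies with $u$ in place of $U_j$, and gives the claim.

For optimality, take the matrices from Step 2 of the proof of Theorem 3 and place node $1$ last in the ordering. It has at most $d$ parents, with coefficients $-\Theta(B)_{i1}/\Theta(B)_{11}$. The denominator $1+ka^2\in[1,2]$ is the same for all these matrices. An estimator of the coefficients therefore gives an estimator of the entries $\Theta(B)_{i1}$ with at most twice the error, and the bound of Theorem 3(a) carries over. ∎
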